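# Dimension Limits of Averaged Online Regression: The $N^{4/7}$ Threshold for Correlated Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion approximation predicts that averaged stochastic gradient descent (SGD) for least squares has the efficient law $\mathcal N(\theta_*,\sigma^2\Sigma^{-1}/N)$. We determine how fast the dimension $p=o(N)$ may grow before this prediction fails. We consider one pass started at the origin, Gaussian noise, and Gaussian predictors that are correlated and well conditioned. Guarantees are uniform over signal-to-noise ratios at most one. Some choice of stepsizes and averaging weights attains the efficient law in total variation if and only if $p=o(N^{4/7})$. The lower bound covers all real stepsizes and weights, even those chosen after seeing the entire design matrix, provided they do not use the responses. For non-increasing stepsizes the threshold is $N^{1/2}$, whereas ordinary least squares attains the law whenever $p=o(N^{2/3})$. For the usual linear expansion of the average, in Euclidean norm, the two SGD thresholds are $N^{2/5}$ and $N^{1/3}$.

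## 1 Introduction

Let $(x_t,y_t)$, $t=1,\dots,N$, be independent observations from the linear model
$$y=x^{\mathrm T}\theta_*+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma),\quad \varepsilon\sim\mathcal N(0,\sigma^2),\tag{1.1}$$
where $x\in\mathbb R^p$ and $\varepsilon$ are independent. For an estimator $\hat\theta$, define the standardized error and its linear approximation by
$$\zeta=\frac{\sqrt N}{\sigma}\Sigma^{1/2}(\hat\theta-\theta_*),\qquad \zeta_{\rm lin}=\frac1{\sigma\sqrt N}\sum_{t=1}^N\varepsilon_t\Sigma^{-1/2}x_t .$$
Let $\mathcal B=\{\theta:\theta^{\mathrm T}\Sigma\theta\le\sigma^2\}$. We study two forms of efficiency as $N\to\infty$, with $p$ allowed to grow.

- **(G)** The total variation distance between the law of $\zeta$ and $\mathcal N(0,I_p)$ tends to zero, uniformly over $\theta_*\in\mathcal B$.
- **(L)** $\|\zeta-\zeta_{\rm lin}\|\to0$ in probability, uniformly over $\theta_*\in\mathcal B$.

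**Stochastic Gradient Descent with Averaging** The estimators of interest are
$$\theta^{(0)}=0,\qquad \theta^{(t)}=\theta^{(t-1)}+\eta_t\big(y_t-x_t^{\mathrm T}\theta^{(t-1)}\big)x_t,\qquad \hat\theta=\sum_{t=1}^Nw_t\theta^{(t)}.\tag{1.2}$$
Fan, Gong, Li & Sun (2018) approximate the constant-stepsize iteration by an Ornstein–Uhlenbeck process. Their Proposition 3.1 shows that, after a warm start, the time average of this process has the efficient Gaussian limit whenever $\eta N\to\infty$. They leave open how the gap between the iteration and its approximation depends on the dimension.

We settle the dimension range of this Gaussian limit, with every sample counted in $N$ and the tuning optimized. For correlated, well-conditioned predictors (Assumption 2.1) and $p=o(N)$, the following conditions are necessary and sufficient.

| Stepsizes | (G) is attainable | (L) is attainable |
|---|---|---|
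| Non-increasing | $p=o(N^{1/2})$ | $p=o(N^{1/3})$ |
| Arbitrary | $p=o(N^{4/7})$ | $p=o(N^{2/5})$ |

Ordinary least squares (OLS) has property (G) for all $p=o(N^{2/3})$. Thus there is a polynomial range of dimensions in which OLS has the efficient law and no tuning of (1.2) does.

**Contributions** In the setting above, we establish the following.

(i) A lower bound that holds simultaneously for all real stepsizes and weights, on one event determined by the design. The tuning may therefore depend on all past and future predictors. This includes implicit SGD, normalized least mean squares, and a relaxed Kaczmarz sweep.

(ii) A statistical consequence. When $p/N^{4/7}\to\infty$, the worst-case coverage of the confidence ellipsoid built from the efficient law tends to zero under every such tuning.

(iii) Matching upper bounds, from deterministic stepsizes and a plain tail average. The schedule that reaches $N^{4/7}$ first decreases and then increases. By the table, an increase is unavoidable.

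**More literature** Efficiency of averaging in fixed dimension is due to Ruppert (1988) and Polyak & Juditsky (1992). Défossez & Bach (2015) and Zhao et al. (2026) give detailed risk bounds for least squares with a constant stepsize. Durmus et al. (2022) obtain a remainder of relative size $N^{-1/4}$ with a constant stepsize of order $N^{-1/2}$. This is the dependence on $N$ that underlies the first row of the table.

The closest work concerns Gaussian approximation of the average. Shao & Zhang (2022) prove multivariate Berry–Esseen bounds, and Butyrin et al. (2025) obtain rates up to $N^{-1/3}$ for linear stochastic approximation. Butyrin et al. (2026) and Belomestny et al. (2026) prove lower bounds on the rate in $N$ for prescribed families of stepsizes. Agrawalla et al. (2023) let the dimension grow and treat linear functionals of the iterate. To our knowledge, no earlier result identifies the largest dimension for the joint efficient law, or gives a lower bound over design-dependent tunings. For offline likelihood methods, growth conditions such as $p^{3/2}/N\to0$ go back to Portnoy (1988).

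In §2 we prove the lower bound on the linear map computed by SGD. In §3 we turn it into statements about distributions, and in §4 we construct the matching schedules. §5 concludes. The proofs are in the Appendix.

## 2 Geometry of a Single Pass

**Assumption 2.1.** There are constants $\kappa\ge1$ and $\omega>0$, independent of $N$, such that:

(i) (Gaussian data) the observations follow (1.1);

(ii) (Normalized, well-conditioned predictors) $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$;

(iii) (Correlated predictors) $\sum_{j\ne k}\Sigma_{jk}^2\ge\omega p$.

For example, $\Sigma_{jk}=r^{|j-k|}$ qualifies for any fixed $r\in(0,1)$ and $p\ge2$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Positive constants $c,C$ depend only on $\kappa$ and $\omega$ unless stated otherwise. Let $X$ be the $N\times p$ matrix with rows $x_t^{\mathrm T}$, and let $\mathbf y$ and $\boldsymbol\varepsilon$ collect the responses and errors.

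**Definition 2.2.** A *tuning* is a family of real measurable functions $(\eta_t,w_t)_{t\le N}$ of $X$. It may use $N$, $\Sigma$ and $\sigma$, but not $\mathbf y$ or $\theta_*$. It is *monotone* if $|\eta_1|\ge\dots\ge|\eta_N|$.

No sign, size or normalization condition is imposed. For instance, implicit SGD (Toulis & Airoldi, 2017) corresponds to $\eta_t=\eta/(1+\eta\|x_t\|^2)$. We treat the two classes together by setting
$$\Delta=(p/N)^{2/3}\ \text{ for arbitrary tunings},\qquad \Delta=(p/N)^{1/2}\ \text{ for monotone tunings}.$$

The output is linear in the responses: $\hat\theta=V\mathbf y$ for a $p\times N$ matrix $V$ with columns $v_t$. The ideal matrix is $V_*=\Sigma^{-1}X^{\mathrm T}/N$, with columns $v_t^*$. Put
$$F=\sqrt N\,\Sigma^{1/2}(V-V_*),\qquad \mu=\frac{\sqrt N}{\sigma}\Sigma^{1/2}(VX-I)\theta_* .$$
Then
$$\zeta-\zeta_{\rm lin}=\mu+F\boldsymbol\varepsilon/\sigma.\tag{2.1}$$

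Let $L$ be the strictly lower triangular part of $XX^{\mathrm T}$, and let $k_t=\sum_{u>t}(x_u^{\mathrm T}x_t)v_u$ be column $t$ of $VL$. Let $Q_t$ be the orthogonal projection onto $x_t^\perp$, and $P_t$ the one onto $\{x_t,\Sigma^{-1}x_t\}^\perp$. The first lemma eliminates the tuning parameters.

**Lemma 2.3.** For all real stepsizes and weights, $Q_tv_t=-\eta_tQ_tk_t$. Consequently,
$$\|Q_tv_t^*\|\,\|P_tk_t\|\le\|v_t-v_t^*\|\,\|Q_tk_t\|.\tag{2.2}$$

Inequality (2.2) says that $P_tk_t$ must be small when $V$ is close to $V_*$. Fluctuations of the sample covariance prevent this. The next lemma provides a test matrix that detects these fluctuations on windows of length $\ell$.

**Lemma 2.4.** Suppose Assumption 2.1 holds, $p/\log N\to\infty$ and $p=o(N)$. Let $\ell$ be an integer with $\sqrt{Np}\le\ell\le N/6$. There is a $p\times N$ matrix $Z$, determined by the design, whose columns satisfy $z_t=P_tz_t$ and vanish for $t>N/2$, with the following properties. With probability tending to one,
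$$\max_t\|z_t\|\le Cp\sqrt\ell,\qquad \langle Z,V_*L\rangle\ge c\,\ell p^2 .$$
In addition, $\|ZL^{\mathrm T}\|_F=O_{\mathbb P}(\sqrt N\,\ell^{3/2}p)$.

Together, the two lemmas give our main lower bound.

**Theorem 2.5.** Suppose Assumption 2.1 holds, $p/\log N\to\infty$ and $p=o(N)$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $N$, the following holds with probability at least $1-\epsilon$ over $X$.

(i) Every choice of real stepsizes and weights satisfies $\|F\|_F^2\ge c_\epsilon\,p\,(p/N)^{2/3}$.

(ii) Every such choice with $|\eta_1|\ge\dots\ge|\eta_N|$ satisfies $\|F\|_F^2\ge c_\epsilon\,p\,(p/N)^{1/2}$.

## 3 Phase Transition in the Dimension

By Theorem 2.5, the remainder in (2.1) has squared length at least of order $p\Delta$. The linear expansion requires this to vanish. The Gaussian limit requires it to be small relative to $\sqrt p$, the scale on which a $\chi_p^2$ variable fluctuates.

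**Proposition 3.1.** Suppose Assumption 2.1 holds and $p=o(N)$. Take any sequence of tunings, and let $\Delta$ correspond to their class.

(i) If $p\Delta\not\to0$, there is no sequence $\theta_*\in\mathbb R^p$ along which $\|\zeta-\zeta_{\rm lin}\|\to0$ in probability.

(ii) If $\sqrt p\,\Delta\not\to0$, then
$$\sup_{\theta_*\in\mathcal B}\big|\mathbb P(\|\zeta\|^2\le p)-\mathbb P(\chi^2_p\le p)\big|\not\to0 .$$

(iii) If $\sqrt p\,\Delta\to\infty$, then for each fixed $\alpha\in(0,1)$,
$$\inf_{\theta_*\in\mathcal B}\mathbb P\big(\|\zeta\|^2\le\chi^2_{p,1-\alpha}\big)\to0,$$
where $\chi^2_{p,1-\alpha}$ is the $(1-\alpha)$-quantile of $\chi^2_p$.

**Remark.** The failure occurs on centered balls. The thresholds for (G) therefore remain the same if total variation is replaced by the distance over convex sets.

## 4 Achieving the Threshold via U-Shaped Stepsizes

We compare SGD with OLS, whose standardized error $\zeta_{\rm ols}$ has a classical multivariate $t$ law.

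**Lemma 4.1.** In model (1.1), if $p\le N^{2/3}$ and $N$ is large, then $d_{\rm TV}\big(\zeta_{\rm ols},\mathcal N(0,I_p)\big)\le Cp^{3/2}/N$.

**Two-Phase Schedule** As in Fan et al. (2018), a first phase forgets the initial point and a second phase is averaged. Fix a sufficiently large constant $\Lambda=\Lambda(\kappa)$, and set
$$n=\lceil\Lambda p\log N\rceil,\qquad w_t=\frac{\mathbf 1\{t>n\}}{N-n},\qquad \eta_t=\frac1{p^{1/3}(\Lambda p+j_t)^{2/3}}.\tag{4.1}$$
The two schedules are given by
$$\text{U-shaped: } j_t=\min\{(t-n)_+,\,N-t\},\qquad \text{monotone: } j_t=\min\{(t-n)_+,\,N^{3/4}p^{1/4}\}.$$
Both depend only on $N$, $p$ and $\kappa$.

**Proposition 4.2.** Suppose Assumption 2.1(i)–(ii) holds, $p\le N^{2/3}$ and $N\ge N_0(\kappa)$. Let $\Delta=(p/N)^{2/3}$ for the U-shaped schedule and $\Delta=(p/N)^{1/2}$ for the monotone one. For every $\theta_*\in\mathcal B$,
$$\mathbb E\|\zeta-\zeta_{\rm lin}\|^2\le Cp\Delta,\qquad d_{\rm TV}\big(\zeta,\mathcal N(0,I_p)\big)\le C\sqrt p\,\Delta,$$
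where $C$ depends only on $\kappa$.

Propositions 3.1 and 4.2 show that (G) is attainable exactly when $\sqrt p\,\Delta\to0$, and (L) exactly when $p\Delta\to0$. Substituting the two values of $\Delta$ gives the thresholds.

**Corollary 4.3.** Suppose Assumption 2.1 holds and $p=o(N)$.

(i) Some sequence of tunings has property (G) if and only if $p=o(N^{4/7})$. For property (L), the condition is $p=o(N^{2/5})$.

(ii) For monotone tunings, the respective conditions are $p=o(N^{1/2})$ and $p=o(N^{1/3})$.

**Remark (sparse regression).** Fan et al. (2018) analyze their refinement step as SGD on a fixed set of $k_0$ coordinates that contains the support and is selected from separate burn-in data. Suppose these coordinates satisfy Assumption 2.1 and $k_0=o(N)$. Then Proposition 3.1(i) applies to that restricted iteration with $p=k_0$. It holds for every $\theta_*$, and hence, by translation, for every starting point. However accurate the burn-in is, the oracle linear expansion requires $k_0=o(N^{2/5})$.

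## 5 Conclusion

For correlated, well-conditioned Gaussian designs with $p=o(N)$, one pass of averaged SGD can attain the efficient Gaussian law exactly when $p=o(N^{4/7})$. Non-increasing stepsizes stop at $N^{1/2}$. A deterministic U-shaped schedule reaches the larger threshold, and full knowledge of the design does not extend it.

## A A Primer on Gaussian Estimates

By scaling, we take $\sigma=1$ in all proofs. The matrix $G=X\Sigma^{-1/2}$ has independent standard normal entries. For an interval $J$ of indices, $X_J$ and $G_J$ consist of the corresponding rows, and $L_J$ is the corresponding principal submatrix of $L$. We use the following standard facts, in which $g$ is a standard normal vector.

**(F1)** (Davidson & Szarek, 2001, Theorem II.13.) With probability at least $1-2e^{-r^2/2}$, an $m\times k$ standard Gaussian matrix has largest singular value at most $\sqrt m+\sqrt k+r$ and, if $m\ge k$, smallest singular value at least $\sqrt m-\sqrt k-r$.

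**(F2)** (Laurent & Massart, 2000, Lemma 1.) If $A\succeq0$, then $|g^{\mathrm T}Ag-\operatorname{tr}A|\le2\|A\|_F\sqrt r+2\|A\|r$ with probability at least $1-2e^{-r}$.

**(F3)** For any square matrix $A$,
$$\operatorname{var}(g^{\mathrm T}Ag)\le2\|A\|_F^2,\qquad \mathbb E\big[\|Ag\|^2gg^{\mathrm T}\big]=\|A\|_F^2I+2A^{\mathrm T}A,\qquad \mathbb E\|Ag\|^8\le C\|A\|_F^8 .$$

**(F4)** If $\xi$ is Gaussian with any mean and covariance $S\ne0$, then $\mathbb P(\|\xi\|^2\le a\operatorname{tr}S)\le\sqrt{ea}$. Indeed,
$$\mathbb Ee^{-\lambda\|\xi\|^2}\le\det(I+2\lambda S)^{-1/2}\le(2\lambda\operatorname{tr}S)^{-1/2},$$
and we apply Markov's inequality with $\lambda=1/(2a\operatorname{tr}S)$.

**(F5)** If $S'\succeq I/2$, then $d_{\rm TV}\big(\mathcal N(\mu,S),\mathcal N(0,S')\big)\le C(\|\mu\|+\|S-S'\|_F)$. This follows from Pinsker's inequality when $\|S-S'\|_F\le1/4$, and is trivial otherwise.

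We also need a bound on the triangular Gram matrix with no logarithmic loss. Its proof uses the classical dyadic decomposition of triangular truncation (see Kwapień & Pełczyński, 1970).

**Lemma A.1.** If $|J|\ge p$, then $(\mathbb E\|L_J\|^4)^{1/4}\le C|J|$.

*Proof.* By adding independent rows, we may assume that $m=|J|$ is a power of two. Write $L_J=\sum_bL^{(b)}$ over $b=1,2,4,\dots,m/2$. Here $L^{(b)}$ consists of the blocks $X_{I'}X_I^{\mathrm T}$, where $I$ and $I'$ are the first and second halves of a dyadic interval of length $2b$. These blocks occupy disjoint rows and columns, so $\|L^{(b)}\|$ is the largest of their norms.

Given $X_{I'}$, the matrix $X_{I'}\Sigma^{1/2}$ has rank at most $b$. Hence $\|X_{I'}X_I^{\mathrm T}\|$ is at most $\|X_{I'}\Sigma^{1/2}\|$ times the norm of a standard Gaussian matrix of size at most $b\times b$. By (F1), its $L^4$ norm is at most $C\sqrt{(b+p)b}\le C\sqrt{mb}$. Therefore
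$$(\mathbb E\|L^{(b)}\|^4)^{1/4}\le C(m/b)^{1/4}\sqrt{mb}=Cm^{3/4}b^{1/4}.$$
Summing over dyadic $b$ proves the lemma. □

## B Deferred Proofs in §2

### B.1 Proof of Lemma 2.3

We write the pass as a triangular system, as in the correspondence between Kaczmarz and Gauss–Seidel sweeps (Björck & Elfving, 1979). Let $r_t=y_t-x_t^{\mathrm T}\theta^{(t-1)}$ and $W_t=\sum_{u\ge t}w_u$. Since $\theta^{(t)}=\sum_{u\le t}\eta_ur_ux_u$,
$$\big(I+L\operatorname{diag}(\eta_t)\big)r=\mathbf y,\qquad \hat\theta=X^{\mathrm T}\operatorname{diag}(\eta_tW_t)\,r .$$
The first matrix is unit triangular, hence invertible, so
$$V\big(I+L\operatorname{diag}(\eta_t)\big)=X^{\mathrm T}\operatorname{diag}(\eta_tW_t).$$
Column $t$ reads $v_t+\eta_tk_t=\eta_tW_tx_t$. Applying $Q_t$ gives the first claim.

Inequality (2.2) is trivial if $Q_tk_t=0$ or $Q_tv_t^*=0$. Otherwise let $\phi$ be the angle between these two vectors, so that $\sin\phi=\|P_tk_t\|/\|Q_tk_t\|$. Since $Q_tv_t$ lies on the line spanned by $Q_tk_t$,
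$$\|v_t-v_t^*\|\ge\|Q_tv_t-Q_tv_t^*\|\ge\|Q_tv_t^*\|\sin\phi.\qquad\square$$

### B.2 Proof of Lemma 2.4

*Step 1: preliminary estimates.* Let $\lambda_i$ be the eigenvalues of $\Sigma$, and put $\bar m=p^{-1}\operatorname{tr}\Sigma^{-1}$. Since $\operatorname{tr}\Sigma=p$,
$$\bar m-1=\frac1p\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\ge\frac\omega\kappa .$$
By (F2) and $p/\log N\to\infty$, the Gram matrix of $(x_t,\Sigma^{-1}x_t)/\sqrt p$ equals $\left(\begin{smallmatrix}1&1\\1&\bar m\end{smallmatrix}\right)+o_{\mathbb P}(1)$, uniformly in $t$. The eigenvalues of the displayed matrix lie in $[c,C]$. Thus, with probability tending to one, for all $t$ and all $a\in\mathbb R^p$,
$$\|x_t\|^2\le2p,\qquad \|Q_tv_t^*\|\ge\frac{c_1\sqrt p}N,\qquad \|(I-P_t)a\|^2\le\frac Cp\Big[(x_t^{\mathrm T}a)^2+(x_t^{\mathrm T}\Sigma^{-1}a)^2\Big].\tag{B.1}$$

Define $\Xi_u=\Sigma^{-1}x_ux_u^{\mathrm T}-I$ and $M_t=N^{-1}\sum_{u>t}\Xi_u$. Column $t$ of $V_*L$ is
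$$(V_*L)_t=M_tx_t+\frac{N-t}Nx_t.\tag{B.2}$$
The $\Xi_u$ are independent and centered. By (F3), for any fixed matrix $T$,
$$\mathbb E\|\Xi_u\|_F^2\le Cp^2,\qquad \mathbb E\langle\Xi_u,T\rangle^2\le C\|T\|_F^2.\tag{B.3}$$

*Step 2: construction.* Let $K=\lfloor N/(6\ell)\rfloor\ge N/(12\ell)$. Divide the first $3\ell K$ indices into consecutive windows $J_1,\dots,J_K$. Divide $J_i$ into three consecutive blocks $I_i^-,I_i^0,I_i^+$ of length $\ell$. Let $s_t$ equal $1$, $0$ and $-1$ on these blocks, respectively. Put
$$B_i=\sum_{u\in I_i^0}\Xi_u=\Sigma^{-1/2}\big(G_{I_i^0}^{\mathrm T}G_{I_i^0}-\ell I\big)\Sigma^{1/2},\qquad z_t=s_tP_tB_ix_t\quad(t\in J_i),$$
and $z_t=0$ outside the windows.

By (F1), with probability tending to one, the singular values of $G_I$ lie in $[\sqrt\ell-2\sqrt p,\sqrt\ell+2\sqrt p]$ for all $3K$ blocks $I$. Note that $\ell/p\to\infty$. It follows that $\|B_i\|\le C\sqrt{\ell p}$, and hence $\max_t\|z_t\|\le Cp\sqrt\ell$.

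We also need a lower bound on $\|B_i\|_F$. Take two disjoint groups $G',G''$ of $q=\lfloor p/2\rfloor$ columns of $G_{I_i^0}$. Then $\|B_i\|_F\ge\kappa^{-1}\|G'^{\mathrm T}G''\|_F$. Given $G'$, the quantity $\|G'^{\mathrm T}G''\|_F^2$ is at least $s_{\min}(G')^2$ times a $\chi^2_{q^2}$ variable. By (F2) and a union bound, with probability tending to one,
$$\min_i\|B_i\|_F^2\ge c\,\ell p^2.\tag{B.4}$$

*Step 3: partial sums.* Let $T_{i,u}=\sum_{t\in J_i,\,t<u}z_tx_t^{\mathrm T}$. Condition on the predictors in $I_i^0$. The matrices $P_tB_ix_tx_t^{\mathrm T}$, for $t\in I_i^-\cup I_i^+$, are then independent and identically distributed. By (F3), their expected squared Frobenius norm is at most $Cp\|B_i\|_F^2$. Their mean has Frobenius norm at most $\kappa\|B_i\|_F$, because
$$\mathbb E\big[(P_tB_ix_t)^{\mathrm T}Ax_t\mid B_i\big]\le\kappa\|B_i\|_F\|A\|_F\quad\text{for every }A .$$
The partial sums of the signs $s_t$ are bounded by $\ell$, and their sum over a whole window is zero. Also $\mathbb E\|B_i\|_F^2\le C\ell p^2$ and $p\le\ell$. Separating mean and variance gives
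$$\mathbb E\|T_{i,u}\|_F^2\le\begin{cases}C\ell^3p^2,&u\in J_i,\\ C\ell^2p^3,&u\text{ after }J_i.\end{cases}\tag{B.5}$$
For $u$ after $J_i$, the matrix $T_{i,u}$ is centered and depends only on the predictors in $J_i$.

*Step 4: the inner product.* By (B.2) and $z_t\perp x_t$,
$$N\langle Z,V_*L\rangle=\sum_i\sum_{t\in I_i^-}\|P_tB_ix_t\|^2+\sum_iR_i,\qquad R_i=\sum_{u\notin I_i^0}\langle\Xi_u,T_{i,u}\rangle .$$
Given the predictors in $I_i^0$, the terms of $R_i$ are martingale differences in $u$. By (B.3), (B.5) and $Np\le\ell^2$,
$$\mathbb ER_i^2\le C(\ell^4p^2+N\ell^2p^3)\le C\ell^4p^2 .$$
Hence $\sum_iR_i=O_{\mathbb P}(N\ell p)$.

By (B.4) and the singular value bounds, with probability tending to one,
$$\sum_i\sum_{t\in I_i^-}\|B_ix_t\|^2\ge c\,\ell\sum_i\|B_i\|_F^2\ge cN\ell p^2 .$$
For $t\in I_i^-$, condition on $x_t$ and use (B.3). This shows that $x_t^{\mathrm T}B_ix_t$ and $x_t^{\mathrm T}\Sigma^{-1}B_ix_t$ have second moments at most $C\ell p^2$. By (B.1), inserting the projections $P_t$ therefore reduces the last display by only $O_{\mathbb P}(N\ell p)$. Since $p\to\infty$, we obtain $\langle Z,V_*L\rangle\ge c\,\ell p^2$ with probability tending to one.

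*Step 5: the norm of $ZL^{\mathrm T}$.* Column $u$ of this matrix is $\sum_iT_{i,u}x_u$. The terms with $u\in J_i$ form a matrix whose squared Frobenius norm is at most
$$3\ell\max_t\|z_t\|^2\sum_i\|L_{J_i}\|^2=O_{\mathbb P}(N\ell^3p^2),$$
by Lemma A.1. In the remaining terms, $J_i$ precedes $u$. For fixed $u$, those matrices $T_{i,u}$ are centered, mutually independent, and independent of $x_u$. By (B.5), their contribution has expected squared Frobenius norm at most
$$CNK\ell^2p^3\le CN^2\ell p^3\le CN\ell^3p^2.\qquad\square$$

### B.3 Proof of Theorem 2.5

Let $\ell$ be the value chosen in the relevant part below, and let $J$ consist of the last $\ell$ indices. Since $M_t$ is independent of $x_t$, (B.3) gives $\mathbb E\|M_tx_t\|^2\le C(N-t)p^2/N^2$.

In this proof constants may depend on $\epsilon$. By Markov's inequality and Lemma A.1, for large $N$ there is an event of probability at least $1-\epsilon/2$ on which (B.1) holds, the three bounds of Lemma 2.4 hold, and
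$$\|L\|\le CN,\qquad \|L_J\|\le C\ell,\qquad \sum_t\|M_tx_t\|^2\le Cp^2,\qquad \sum_{t\in J}\|M_tx_t\|^2\le\frac{C\ell^2p^2}{N^2}.\tag{B.6}$$
This event does not involve the stepsizes or weights, and the rest of the argument is deterministic.

Put $D=V-V_*$ and $d=\|D\|_F$, so that $\|F\|_F^2\ge Nd^2/\kappa$. We have
$$\langle Z,V_*L\rangle=\sum_{t\le N/2}z_t^{\mathrm T}P_tk_t-\langle ZL^{\mathrm T},D\rangle .$$
Applying Lemma 2.4 and dividing by $Cp\sqrt\ell$ gives
$$c\,p\sqrt\ell\le\sum_{t\le N/2}\|P_tk_t\|+\ell\sqrt N\,d.\tag{B.7}$$
Moreover, (B.2) gives
$$Q_tk_t=Q_t\big(M_tx_t+(DL)_t\big).\tag{B.8}$$

(i) By (B.6) and (B.8), $(\sum_t\|Q_tk_t\|^2)^{1/2}\le C(p+Nd)$. Then (2.2), (B.1) and Cauchy–Schwarz yield
$$\sum_t\|P_tk_t\|\le\frac{CN}{\sqrt p}\,d\,(p+Nd).$$
Set $\gamma=(p/N)^{1/3}$ and $\ell=\lceil N\gamma\rceil$, which is admissible in Lemma 2.4. Write $d=a\gamma^{5/2}$. Substituting in (B.7) and dividing by $N^{3/2}\gamma^{7/2}$ gives
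$$c\le a\sqrt\gamma+a^2+a .$$
So $a$ is bounded below by a positive constant. Since $Nd^2=a^2p\gamma^2$, part (i) follows.

(ii) Set $\ell=\lceil\sqrt{Np}\rceil$ and write $d=a\sqrt{\ell p}/N$, so that $Nd^2\ge a^2p\sqrt{p/N}$. It suffices to bound $a$ from below, and we may assume $a\le c_1/2$.

For $t\in J$, the column $(DL)_t$ involves only columns of $D$ indexed by $J$. Hence (B.1), (B.6), (B.8) and $p\le\ell$ give
$$\Big(\sum_{t\in J}\|Q_tv_t\|^2\Big)^{1/2}\ge\frac{c_1\sqrt{\ell p}}{2N},\qquad \Big(\sum_{t\in J}\|Q_tk_t\|^2\Big)^{1/2}\le C\Big(\frac{\ell p}N+\ell d\Big)\le C\ell\,\frac{\sqrt{\ell p}}N .$$
Since $Q_tv_t=-\eta_tQ_tk_t$, we get $\max_{t\in J}|\eta_t|\ge c/\ell$. By monotonicity, $|\eta_t|\ge c/\ell$ for all $t\le N/2$.

Now $P_tv_t^*=0$, so $P_t(v_t-v_t^*)=-\eta_tP_tk_t$. It follows that $\sum_{t\le N/2}\|P_tk_t\|\le C\ell\sqrt N\,d$. Thus (B.7) gives $cp\sqrt\ell\le\ell\sqrt N\,d$, that is, $a\ge c\sqrt{Np}/\ell\ge c/2$. □

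## C Deferred Proofs in §3

### C.1 Proof of Proposition 3.1

In parts (i) and (ii), pass to a subsequence on which $p\Delta$, respectively $\sqrt p\,\Delta$, is bounded away from zero. In all three parts we then have $p\ge cN^{1/3}$, so Theorem 2.5 gives $p\Delta/\|F\|_F^2=O_{\mathbb P}(1)$.

Given $X$, the vector (2.1) is Gaussian with covariance $FF^{\mathrm T}$. By (F4), $p\Delta/\|\zeta-\zeta_{\rm lin}\|^2=O_{\mathbb P}(1)$ for every sequence $\theta_*$. This proves (i).

For (ii) and (iii), we must rule out that shrinkage offsets this remainder. Draw $\beta=\Sigma^{1/2}\theta_*$ from $\mathcal N(0,I/(2p))$, independently of $X$ and $\boldsymbol\varepsilon$. Since $\mathbb P(\theta_*\in\mathcal B)\to1$, it suffices to bound the relevant probabilities from above under this prior.

Let $S_0=N(G^{\mathrm T}G+2pI)^{-1}$. The posterior mean of $\beta$ is $\hat\beta=S_0G^{\mathrm T}\mathbf y/N$. Write $\zeta=\zeta_0+\zeta_1$, where
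$$\zeta_0=\sqrt N(\hat\beta-\beta),\qquad \zeta_1=\Big(F-\frac{(S_0-I)G^{\mathrm T}}{\sqrt N}\Big)\mathbf y .$$
Given $X$, the vector $\zeta_0\sim\mathcal N(0,S_0)$ is independent of $\mathbf y$, and hence of $\zeta_1$.

Put $R=S_0^{-1}-I$. By (F1) and (F2),
$$\|R\|=O_{\mathbb P}\big(\sqrt{p/N}\big),\qquad \operatorname{tr}R=2p^2/N+O_{\mathbb P}\big(\sqrt{p/N}\big).$$
Since $S_0=I-R+R^2S_0$, it follows that
$$\operatorname{tr}S_0=p+O_{\mathbb P}(1+p^2/N),\qquad \frac1N\|(S_0-I)G^{\mathrm T}\|_F^2=O_{\mathbb P}(p^2/N).$$
Note that $1+p^2/N=o(p\Delta)$. Given $X$, the vector $\mathbf y$ is Gaussian with covariance at least $I$. So $\zeta_1$ is conditionally Gaussian, and the trace of its covariance is at least $\|F\|_F^2/2-o_{\mathbb P}(p\Delta)$. By (F4),
$$p\Delta/\|\zeta_1\|^2=O_{\mathbb P}(1).\tag{C.1}$$

Next,
$$2\zeta_0^{\mathrm T}\zeta_1\ge-\tfrac12\|\zeta_1\|^2-2\big(\zeta_0^{\mathrm T}\zeta_1/\|\zeta_1\|\big)^2,$$
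and the last term is $O_{\mathbb P}(1)$ by conditional independence. Set $\Upsilon=(\|\zeta_0\|^2-\operatorname{tr}S_0)/\sqrt{2p}$. By (C.1), all terms of order $1+p^2/N$ are $o_{\mathbb P}(\|\zeta_1\|^2)$. Hence, with probability tending to one,
$$\frac{\|\zeta\|^2-p}{\sqrt{2p}}\ge\Upsilon+\frac{\|\zeta_1\|^2}{4\sqrt{2p}}.\tag{C.2}$$
Since $\|S_0-I\|\to0$ in probability, Lyapunov's theorem shows that the law of $\Upsilon$ given $(X,\zeta_1)$ converges weakly to $\mathcal N(0,1)$, in probability.

In case (ii), (C.1) provides $b>0$ such that the last term of (C.2) exceeds $b$ with probability at least $1/2$ for large $N$. Therefore
$$\limsup\mathbb P(\|\zeta\|^2\le p)\le\tfrac14+\tfrac12\,\mathbb P\big(\mathcal N(0,1)\le-b\big)<\tfrac12=\lim\mathbb P(\chi^2_p\le p).$$

In case (iii), the last term of (C.2) tends to infinity in probability, while $\chi^2_{p,1-\alpha}=p+O(\sqrt p)$. □

## D Deferred Proofs in §4

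### D.1 Proof of Lemma 4.1

Given $X$, we have $\zeta_{\rm ols}\sim\mathcal N(0,S_{\rm ols})$ with $S_{\rm ols}=N(G^{\mathrm T}G)^{-1}$. For a unit vector $a$, the variable $1/\big(a^{\mathrm T}(G^{\mathrm T}G)^{-1}a\big)$ is $\chi^2_{N-p+1}$. Comparing characteristic functions shows that $\zeta_{\rm ols}$ has density $\mathbb E\varphi_s$. Here $\varphi_s$ is the density of $\mathcal N(0,e^sI)$ and $s=\log(N/\chi^2_{N-p+1})$.

We have $\partial_s\log\varphi_s(z)=(e^{-s}\|z\|^2-p)/2$. This gives $\|\partial_s\varphi_s\|_{L^1}\le\sqrt p$ and $\|\partial_s^2\varphi_s\|_{L^1}\le p$ for every $s$. Also $\log\chi^2_\nu$ has mean $\log\nu+O(1/\nu)$ and variance $O(1/\nu)$. By Taylor's formula,
$$\|\mathbb E\varphi_s-\varphi_0\|_{L^1}\le\sqrt p\,|\mathbb Es|+p\,\mathbb Es^2\le C\Big(\frac{p^{3/2}}N+\frac pN+\frac{p^3}{N^2}\Big)\le\frac{Cp^{3/2}}N.\qquad\square$$

### D.2 Proof of Proposition 4.2

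Here $C$ depends only on $\kappa$, while $C_\Lambda$ and $c_\Lambda$ may also depend on $\Lambda$.

*Step 1: the schedules.* Put $b_t=p\eta_t$ and $\delta_t=\eta_{t+1}^{-1}-\eta_t^{-1}$. For large $N$ we have $n/N\le(p/N)^{2/3}$. Since $|j_{t+1}-j_t|\le1$, (4.1) gives
$$\delta_t^2\le b_t\le\Lambda^{-2/3},\qquad (Nw_t-1)^2\le C_\Lambda b_t.\tag{D.1}$$
For the second bound, use $b_t=\Lambda^{-2/3}$ when $t\le n$, and $b_t\ge(p/(2N))^{2/3}$ otherwise. We also have
$$\frac1N\sum_tb_t\le C_\Lambda\Delta,\qquad \frac1N\sum_t\exp\Big(-\frac1{8\kappa}\sum_{u=t}^{N-1}\eta_u\Big)\le C_\Lambda\Delta.\tag{D.2}$$
The first bound follows by summing $(p/(\Lambda p+j))^{2/3}$ over $j$, together with $b_t\le\sqrt{p/N}$ on the final plateau of the monotone schedule. For the second, write $j=N-t$. The inner sum is at least $c_\Lambda\min\{j/p,(j/p)^{1/3}\}$ for the U-shaped schedule, and at least $c_\Lambda j/\sqrt{Np}$ for the monotone one. The resulting averages are at most $C_\Lambda p/N$ and $C_\Lambda\sqrt{p/N}$.

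*Step 2: a backward recursion.* Let $A_t=I-\eta_tx_tx_t^{\mathrm T}$ and $w_0=0$. Define
$$H_t=\sum_{u\ge t}w_uA_u\cdots A_{t+1},$$
where an empty product is $I$. Unrolling (1.2) gives $v_t=\eta_tH_tx_t$. Since $\sum_tw_t=1$, it also gives $I-VX=H_0$.

Set $\Phi_t=N\eta_tH_t$ and $Y_t=\Phi_t-\Sigma^{-1}$. These are random counterparts of the matrices used by Polyak & Juditsky (1992), and they depend only on $x_{t+1},\dots,x_N$. Column $t$ of $F$ is $N^{-1/2}\Sigma^{1/2}Y_tx_t$.

From $H_t=w_tI+H_{t+1}A_{t+1}$ and $\eta_t/\eta_{t+1}=1+\eta_t\delta_t$, we obtain $Y_t=\bar Y+\xi$, where
$$\bar Y=Y_{t+1}\big(I-\eta_t(\Sigma-\delta_tI)\big)+\eta_t\big(\delta_t\Sigma^{-1}+(Nw_t-1)I\big),\qquad \xi=-\eta_t\Phi_{t+1}(x_{t+1}x_{t+1}^{\mathrm T}-\Sigma).$$

*Step 3: a fourth-moment bound.* We track a Schatten norm along the recursion, in the spirit of Huang et al. (2022). Let $\|A\|_{(4)}=(p^{-1}\|A^{\mathrm T}A\|_F^2)^{1/4}$. This norm satisfies
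$$\|AA'\|_{(4)}\le\|A\|_{(4)}\|A'\|,\qquad \|A\|_{(4)}\le\|A\|,\qquad \|A\|_F^2\le p\|A\|_{(4)}^2 .$$
Put $a=\|Y_{t+1}\|_{(4)}$ and $h=\eta_t/(2\kappa)$. For large $\Lambda$, (D.1) gives $\|\bar Y\|_{(4)}\le(1-h)a+hC_\Lambda\sqrt{b_t}$. By convexity,
$$\|\bar Y\|_{(4)}^4\le(1-h)a^4+C_\Lambda\eta_tb_t^2,\qquad \|\bar Y\|_{(4)}^2\le a^2+C_\Lambda b_t.\tag{D.3}$$

Let $\mathbb E'$ integrate over $x_{t+1}$ alone. Expanding $Y_t^{\mathrm T}Y_t$ and using $\mathbb E'\xi=0$ gives
$$\mathbb E'\|Y_t^{\mathrm T}Y_t\|_F^2\le\|\bar Y^{\mathrm T}\bar Y\|_F^2+2\langle\bar Y^{\mathrm T}\bar Y,\mathbb E'\xi^{\mathrm T}\xi\rangle+8\langle\bar Y\bar Y^{\mathrm T},\mathbb E'\xi\xi^{\mathrm T}\rangle+2\mathbb E'\|\xi\|_F^4 .$$
By (F3), with $\Phi=\Phi_{t+1}$,
$$\mathbb E'\xi^{\mathrm T}\xi\preceq C\eta_t^2\|\Phi\|_F^2I,\qquad \mathbb E'\xi\xi^{\mathrm T}\preceq C\eta_t^2p\,\Phi\Phi^{\mathrm T},\qquad \mathbb E'\|\xi\|_F^4\le C\eta_t^4p^2\|\Phi\|_F^4 .$$
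Since $\|\Phi\|_{(4)}\le a+\kappa$, dividing by $p$ yields
$$\mathbb E'\|Y_t\|_{(4)}^4\le\|\bar Y\|_{(4)}^4+C\eta_tb_t\|\bar Y\|_{(4)}^2(a+\kappa)^2+C\eta_tb_t^3(a+\kappa)^4 .$$
By (D.3), the right side is at most
$$(1-h)a^4+\eta_t\big(Cb_ta^4+C_\Lambda b_ta^2+C_\Lambda b_t^2\big).$$
Choose $\Lambda$ so large that $Cb_t\le1/(8\kappa)$. The term $C_\Lambda b_ta^2$ is at most $a^4/(8\kappa)$ plus a constant multiple of $b_t^2$. Thus $m_t=\mathbb E\|Y_t\|_{(4)}^4$ satisfies
$$m_t\le\Big(1-\frac{\eta_t}{4\kappa}\Big)m_{t+1}+C_\Lambda\eta_tb_t^2,\qquad m_N\le C .$$
For large $\Lambda$ we also have $b_{t+1}^2=b_t^2(1+\eta_t\delta_t)^{-2}\le(1+\eta_t/(8\kappa))\,b_t^2$. Backward induction gives
$$m_t\le C_\Lambda b_t^2+C\exp\Big(-\frac1{4\kappa}\sum_{u=t}^{N-1}\eta_u\Big).$$
Now fix $\Lambda$, taking it at least $(4\kappa)^3$, and absorb it into $C$. By (D.2),
$$\max_tm_t\le C,\qquad \sum_t\sqrt{m_t}\le CN\Delta.\tag{D.4}$$

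*Step 4: the remainder.* We have
$$N\Sigma^{-1/2}FF^{\mathrm T}\Sigma^{-1/2}=\sum_tY_t\Sigma Y_t^{\mathrm T}+\sum_tY_t(x_tx_t^{\mathrm T}-\Sigma)Y_t^{\mathrm T}.$$
Term $t$ of the first sum has expected Frobenius norm at most $C\sqrt{pm_t}$. The terms of the second sum are martingale differences in reverse time. Term $t$ has expected squared Frobenius norm at most $\mathbb E\|Y_tx_t\|^4\le Cp^2m_t$. By (D.4) and $p/N\le\Delta$,
$$\mathbb E\|FF^{\mathrm T}\|_F\le C\sqrt p\,\Delta+Cp\sqrt{\Delta/N}\le C\sqrt p\,\Delta.\tag{D.5}$$
In particular, $\mathbb E\|F\|_F^2\le\sqrt p\,\mathbb E\|FF^{\mathrm T}\|_F\le Cp\Delta$.

For the mean, (F3) gives
$$\mathbb EA_t^2=I-2\eta_t\Sigma+\eta_t^2(p\Sigma+2\Sigma^2)\preceq(1-\eta_t/\kappa)I .$$
Every product with nonzero weight in $H_0$ contains $A_1,\dots,A_n$, and $\sum_{t\le n}\eta_t\ge\Lambda^{1/3}\log N$. Hence $\tilde H=\Sigma^{1/2}H_0\Sigma^{-1/2}$ satisfies
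$$\mathbb E\|\tilde H\|_F^2\le CpN^{-4},\qquad \|\mu\|\le\sqrt N\,\|\tilde H\|_F\quad(\theta_*\in\mathcal B).\tag{D.6}$$
Together with (2.1), these bounds prove $\mathbb E\|\zeta-\zeta_{\rm lin}\|^2\le Cp\Delta$.

*Step 5: total variation.* Let $\Pi$ be the orthogonal projection onto the complement of the column space of $G$. Since $\Sigma^{1/2}VG=I-\tilde H$ and $\sqrt N\,\Sigma^{1/2}V\Pi=F\Pi$, the law of $\zeta$ given $X$ is $\mathcal N(\mu,S)$ with
$$S=(I-\tilde H)S_{\rm ols}(I-\tilde H)^{\mathrm T}+F\Pi F^{\mathrm T}.$$
Since $0\preceq F\Pi F^{\mathrm T}\preceq FF^{\mathrm T}$, we have $\|F\Pi F^{\mathrm T}\|_F\le\|FF^{\mathrm T}\|_F$.

By (F1) and (D.6), outside an event of probability $C/N$ we have $I/2\preceq S_{\rm ols}\preceq2I$ and $\|\tilde H\|_F\le1$. Apply (F5) conditionally on $X$ and then average. By (D.5) and (D.6),
$$d_{\rm TV}(\zeta,\zeta_{\rm ols})\le C\,\mathbb E\big(\|\mu\|+\|\tilde H\|_F+\|FF^{\mathrm T}\|_F\big)+\frac CN\le C\sqrt p\,\Delta .$$
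Lemma 4.1 and $p^{3/2}/N\le\sqrt p\,\Delta$ complete the proof. □

## E Further Remarks and Directions

**Shape of the schedule** The decay exponent $2/3$ already appears in the analysis of averaged SGD by Moulines & Bach (2011). The U-shaped schedule applies it at both ends of the stream, which requires knowing $N$ in advance.

**Dependence on the responses** Some restriction of this kind is necessary. Once the iterates span $\mathbb R^p$, weights that depend freely on $\mathbf y$ can reproduce OLS exactly.

**Role of correlation** Assumption 2.1(iii) enters only through (B.1), where it keeps $\Sigma^{-1}x_t$ away from the direction of $x_t$. We claim no lower bound for $\Sigma=I$.

**Other targets and warm starts** Property (G) concerns the efficient covariance, with all samples counted. Our results do not exclude approximation by a Gaussian with an inflated covariance. Parts (ii) and (iii) of Proposition 3.1 also do not cover an increasingly accurate initial point supplied at no cost. Part (i) does.

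**Other algorithms** Momentum, estimated matrix preconditioners, reordering of the samples and multiple passes fall outside (1.2). We do not determine their thresholds.
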